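\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Leak}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{procedure}[theorem]{Procedure}

\title{The Exact Worst-Case Information Leakage\\ of Database Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

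\begin{document}
\maketitle

\begin{abstract}
\noindent
This work determines how much information about a database can escape through random compression, in which $n$ records with $p$ attributes are replaced by $m\ll\min(n,p)$ secret Gaussian combinations plus noise of size $\sigma$. Zhou, Ligett and Wasserman prove differential privacy for compression of well conditioned data with $p\ll n$, and otherwise point to an earlier bound of $O(mp)$ on the mutual information. For entries in any fixed alphabet of size $q$ and any $\sigma\to0$, we show that the maximum of the mutual information over all distributions on databases is
\[
(1+o(1))\,\min\Big\{np,\ p^2\Big(1-\frac{e^{-\beta_0}}{1+\beta-\beta_0}\Big)\Big\}
\]
symbols, where $\beta=\frac mp\log_q\frac1\sigma$ and $\beta_0=\min\{\beta,\frac m{2p}\log_q(1+\frac np)\}$, provided $\log\log n=o(p)$. No other perturbation of the same size leaks less, even if it depends on the data and discards rare outputs. We also obtain the exact leakage of noiseless compression as a function of the smallest eigenvalue of the covariance. Both bounds rest on a sharp count of the matrices over a finite alphabet that are close in operator norm to a matrix of given rank.
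\end{abstract}

\section{Introduction}

A data owner who wants to support statistical analysis without publishing individual records can publish a few random linear combinations of them. Second moments survive this operation, and since there are far fewer combinations than records, with secret coefficients, one expects that little else does. In this work we compute how much can survive in the worst case. The answer limits what can be proved about this method, and about any modification of it that keeps the output accurate.

To be specific, let $X$ be an $n\times p$ matrix whose rows are the records. The release is $\X=\Phi X+\Delta$, where $\Phi$ is a secret $m\times n$ matrix with independent $N(0,1/n)$ entries and $\Delta$ has independent $N(0,\sigma^2)$ entries. Zhou, Ligett and Wasserman~\cite{ZLW09} take $\Delta=0$ and prove a form of differential privacy after discarding rare outputs. They need $p$ to be a small power of $n$ and $\Sigma=X^TX/n$ to be well conditioned, and they leave the affine case for future work. For protection outside this range they refer to Zhou, Lafferty and Wasserman~\cite{ZLW07}, who state that the information rate
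\[
\sup\ \frac{I(X;\X)}{np},
\]
with the supremum over distributions of $X$, is $O(m/n)$. Both papers assert an information theoretic guarantee for $\Delta=0$ as well.

For fixed $\sigma>0$ the bound $O(m/n)$ is correct. We show that it fails whenever $\sigma\to0$, already for binary data, and we find the quantity that replaces it, with its leading constant. The result covers all ratios between $p$ and $n$ short of doubly exponential ones, and all rates at which $\sigma$ may vanish. For instance, the rate tends to zero if and only if $\min\{p,\,m\log(1/\sigma)\}=o(n)$.

The formula can be guessed as follows. Suppose the database has only $k$ distinct records. The rows of $\X$ then lie within $\sigma$ of a $k$-dimensional subspace, which can convey $(p-k)\,m\log(1/\sigma)$ symbols, while the records contain $kp$ symbols. Balancing the two gives a leakage of $p^2\beta/(1+\beta)$. When $n\gg p$ there are worse databases. Records with very different multiplicities appear in $\X$ at different scales, and can be read off one scale after another. This turns $1/(1+\beta)$ into $e^{-\beta}$, but only down to the scale $\sqrt{p/n}$ of a record that occurs once. Below that scale, small eigenvalues of $\Sigma$ can come only from approximate linear relations among the records. The main work is to prove that such relations cost as much entropy as repeating records does.

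Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:def} gives definitions. Section~\ref{sec:model} states the results. Section~\ref{sec:tools} presents the counting theorem and the extremal databases, from which the results are derived in Section~\ref{sec:main}. The technical proofs are in the Appendix.

\subsection{Related Work}\label{sec:related}

Approximate and R\'enyi differential privacy of Gaussian compression were established by Blocki et al.~\cite{BBDS}, Sheffet~\cite{She} and Lev et al.~\cite{Lev}. In our scaling these results require $\lambda_{\min}(\Sigma)+\sigma^2$ to exceed $p/n$, and they do not determine the total leakage.

As observed in~\cite{ZLW07}, the map $X\mapsto\X$ is the noncoherent multiple antenna channel of Marzetta and Hochwald~\cite{MH}. Zheng and Tse~\cite{ZT} found its capacity as $\sigma\to0$ for fixed dimensions and continuous inputs, and the view that the information is carried by a subspace is theirs. In our regime their count of degrees of freedom gives $\beta p^2$. For a finite alphabet this agrees with our formula only as $\beta\to0$. That exact secret combinations of binary vectors can reveal the vectors is known from the attack of Nguyen and Stern~\cite{NS} on hidden subset sums, and from Odlyzko's theorem~\cite{Odl} on spans of random sign vectors. So the mere failure of privacy at $\sigma=0$ and large $p$ should not be regarded as new. Matrix factorization with independent entries is studied, largely by methods from physics, in~\cite{KKMSZ,BCKO}. Our supremum ranges over all distributions, and our extremal databases are far from having independent entries.

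Hunter, Kwan, Sauermann and Sawhney~\cite{HKSS} show that a random $N\times N$ sign matrix has corank at least $k$ with probability at most $e^{-ckN}$. The sharp exponent is obtained in~\cite{Tik,JSS,SW} for $k=1$, for fixed $k$, and for $k=o(\sqrt{\log N})$. These results concern exact rank. Because of the noise we need the sharp exponent with all singular values up to a small multiple of $\sqrt N$ counted as zero, and we prove this from scratch. A step in the proof, Lemma~\ref{lem:two}, is modeled on two results. One is the bound of Kupavskii and Weltge~\cite{KW} for two sets with binary scalar products. The other is the anticoncentration theorem of Rao and Yehudayoff~\cite{RY} for the standard inner product on large subsets of the cube.

We also borrow three general ideas: decomposing a measure by means of a Gaussian channel, as in Eldan~\cite{Eld}; summarizing a covariance by a few reweighted rows~\cite{BSS,BDM}; and superposition coding~\cite{Cov}.

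\section{Definitions and preliminaries}\label{sec:def}

\noindent\textbf{Notation:} We fix an alphabet $\A\subset[-1,1]$ of size $q\ge2$, for example $\{-1,1\}$. Constants may depend on $\A$. Unless stated otherwise, $\log$, the entropy $H$, the differential entropy $h$ and the mutual information $I$ are to base $q$, so a database holds at most $np$ units. We write $\norm{\cdot}$ for the Euclidean or operator norm, and $s_1(M)\ge s_2(M)\ge\cdots$ for singular values, extended by zeros. The letter $G$ denotes a standard Gaussian vector or matrix independent of everything else.

\begin{definition}[\textsc{Leakage}]
The leakage of a randomized algorithm $A$ on $\A^{n\times p}$ is $\Leak(A)=\sup I(X;A(X))$, the supremum being over all distributions of $X$. Its information rate is $\Leak(A)/(np)$.
\end{definition}

\begin{definition}[\textsc{Faithful release}]
An algorithm $A$ is $(\sigma,\eta)$-faithful if for every $X\in\A^{n\times p}$ there is a coupling of $A(X)$ and $\Phi X$ with
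$\PP[\norm{A(X)-\Phi X}_F>2\sigma\sqrt{mp}]\le\eta$.
\end{definition}

Adding $\Delta=\sigma G$ is $(\sigma,o(1))$-faithful as $mp\to\infty$. So is rounding to multiples of $\sigma$. Both stay faithful if a set of outputs of probability $o(1)$ is discarded and regenerated, as in~\cite{ZLW09}.

We use three standard facts.
\begin{itemize}
\item[(F1)] If $Z$ has dimension at most $D$ and $\E\norm Z^2=O(D)$, then $h(Z)\le O(D)$. This follows by taking the cross entropy with a standard Gaussian, so it also holds for conditional entropy.
\item[(F2)] (Finner~\cite{Fin}) Let $g_1,\dots,g_K\ge0$ be functions of a family of independent variables, each variable entering at most $j$ of the functions. Then $\E\prod_ig_i\le\prod_i(\E g_i^j)^{1/j}$.
\item[(F3)] If an event has probability at most $\kappa$ under the product of the laws of $a$ and $b$, then it has probability at most $(I(a;b)+1)/\log(1/\kappa)$ under their joint law.
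\end{itemize}

\begin{lemma}\label{lem:perturb}
Let $\sigma>0$, and let $Z$ be jointly distributed with $(X,\Phi X)$ and satisfy $\E\norm{Z-\Phi X}_F^2\le K\sigma^2mp$. Then $I(X;Z)\ge I(X;\Phi X+\sigma G)-\frac{mp}2\log(1+K)$.
\end{lemma}
\begin{proof}
We have $I(X;\Phi X+\sigma G\mid Z)\le h(\Phi X-Z+\sigma G)-h(\sigma G)\le\frac{mp}2\log(1+K)$. Now apply the chain rule.
\end{proof}

\section{Probability model and summary of results}\label{sec:model}

Given $X$, the rows of $\X=\Phi X+\sigma G$ are independent $N(0,\Sigma+\sigma^2I)$ vectors, where $\Sigma=X^TX/n$. Let $\Leak_\sigma$ be the leakage of this release. The parameters $p$, $m\ge1$ and $\sigma$ depend on $n\to\infty$.

\medskip
\noindent\textbf{Assumption A:} $m=o(\min\{n,p\})$, $\log\log n=o(p)$, and $0\le\sigma=o(1)$.
\medskip

Define
\begin{equation}\label{eq:psi}
\beta=\frac mp\log\frac1\sigma,\qquad
\beta_0=\min\Big\{\beta,\ \frac m{2p}\log\Big(1+\frac np\Big)\Big\},\qquad
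\psi=1-\frac{e^{-\beta_0}}{1+\beta-\beta_0}.
\end{equation}
For $\sigma=0$ this means $\beta=\infty$ and $\psi=1$. Since $1+\beta\le e^{\beta_0}(1+\beta-\beta_0)\le e^\beta$, we have
\begin{equation}\label{eq:sandwich}
\frac{\beta}{1+\beta}\le\psi\le1-e^{-\beta}.
\end{equation}
We can now state the main result. The proofs for this section are in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Under Assumption A,
\[
\Leak_\sigma=(1+o(1))\min\{np,\ p^2\psi\}.
\]
Moreover, every $(\sigma,o(1))$-faithful algorithm $A$ has $\Leak(A)\ge(1-o(1))\,\Leak_\sigma$.
\end{theorem}

By~\eqref{eq:sandwich}, the best information rate among faithful algorithms is within a factor $2+o(1)$ of
\[
\min\Big\{1,\ \frac pn,\ \frac mn\log\frac1\sigma\Big\}.
\]
Under Assumption A this is never $O(m/n)$.

\begin{example}
Let $\A=\{-1,1\}$, $p=2n$, $\sigma=1/n$ and $m\sim cn/\log_2n$. The compression ratio $m/n$ tends to zero, but the information rate tends to $\min\{1,2c/(2+c)\}$.
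\end{example}

The next result concerns the noiseless release of~\cite{ZLW09} with $p\ll n$. It shows what is lost as their lower bound on the eigenvalues is relaxed.

\begin{corollary}\label{cor:eig}
Let $\A=\{-1,1\}$, $m=o(p)$, $\log\log n=o(p)$ and $p/n\le\lambda=o(1)$. Over distributions supported on databases with $\lambda_{\min}(\Sigma)\ge\lambda$,
\[
\sup I(X;\Phi X)=(1+o(1))\,p^2\Big(1-\exp\Big\{-\frac m{2p}\log_2\frac1\lambda\Big\}\Big).
\]
\end{corollary}

\begin{remark}
Our extremal databases have $\lambda_{\min}(\Sigma)=o(1)$, so there is no conflict with the differential privacy theorem of~\cite{ZLW09}. The lower bounds are information theoretic, and we give no efficient attack. One step uses compactness, so we have no explicit rate for the $o(1)$ terms.
\end{remark}

\section{Databases with small approximate rank}\label{sec:tools}

Choosing $r\ge1$ rows freely and repeating one of them gives $q^{rN}$ matrices in $\A^{N\times N}$ of rank at most $r$. Our first tool says that approximate linear relations give essentially no further matrices. Its proof is in Appendices~\ref{app:count} and~\ref{app:two}.

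\begin{theorem}\label{thm:count}
For every $\delta>0$ there are $\theta_*\in(0,1)$ and $N_0$ such that for all $N\ge N_0$ and $r\ge0$,
\[
\#\{M\in\A^{N\times N}:\ s_{r+1}(M)<\theta_*\sqrt N\}\le q^{rN+\delta N^2}.
\]
\end{theorem}

For the upper bound we also need to describe $\Sigma$ at resolution $\tau$ using barely more records than it has eigenvalues above $\tau^2$. The proof is in Appendix~\ref{app:subset}.

\begin{lemma}\label{lem:subset}
Let $0<\eps<1$ and $0<\tau\le1$. Let $X\in\A^{n\times p}$ have rows $x_i$, put $\Gamma=\Sigma+\tau^2I$, and let $r$ be the number of eigenvalues of $\Sigma$ that are at least $\tau^2$. There is a set $S$ of at most $r+\lceil\eps p\rceil$ indices, and there are weights $w_i>0$ from a list of $O(\log np)$ numbers not depending on $X$, such that $\Gamma_S=\tau^2I+\sum_{i\in S}w_ix_ix_i^T$ satisfies
\[
\det\Gamma_S\le2^p\det\Gamma,\qquad \tr(\Gamma_S^{-1}\Gamma)\le65p/\eps^2.
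\]
\end{lemma}

For the lower bound we use the following databases.

\begin{procedure}[\textsc{Layered database}]\label{proc:layer}
Let $k_1,\dots,k_T$ be positive integers with sum less than $p$. Put
\[
d_l=p-k_1-\dots-k_l,\qquad \zeta_l=q^{-k_lp/(md_l)},\qquad t_l=\zeta_1\cdots\zeta_{l-1},\qquad n_l=\Big\lfloor\frac{nt_l^2}{Tk_l}\Big\rfloor,
\]
with $t_1=1$. Draw independent uniform matrices $V_l\in\A^{k_l\times p}$. The database $X$ contains $n_l$ copies of each row of $V_l$, in fixed positions. This uses at most $n$ records, and all remaining entries are set to one fixed letter.
\end{procedure}

Compression reveals almost all of the entropy of such a database. The proof is in Appendix~\ref{app:layer}.

\begin{theorem}\label{thm:layer}
Let $T$ be fixed, let $k_1,\dots,k_T$ all be of order $k$, and suppose $m=o(k)$ and $k=O(d_T)$. If all $n_l\ge1$ and $\sigma\le t_{T+1}$, then the database of Procedure~\ref{proc:layer} satisfies
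\[
I(X;\X)\ge(1-o(1))\,p\,(k_1+\dots+k_T).
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:eig}}\label{sec:main}

By passing to subsequences we may assume that $\beta_0$ and $\beta-\beta_0$ have limits $b_0$ and $b_1$ in $[0,\infty]$.

\paragraph{Upper bound.}
We always have $I(X;\X)\le np$ and $I(X;\X)\le h(\X)-h(\sigma G)\le\frac{mp}2\log(1+\sigma^{-2})=(1+o(1))\beta p^2$. By~\eqref{eq:sandwich} this settles the case $\beta\to0$. Otherwise $\psi$ is bounded away from zero, and it suffices to show that
\[
J:=I(X;\X)/p^2\le\psi+3\eps
\]
for each fixed $\eps\in(0,1)$ and all large $n$. Our estimates are uniform in the distribution of $X$ and in $\sigma\in(0,1]$. The case $\sigma=0$ then follows from lower semicontinuity of mutual information.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$. For $0\le t\le\beta$ put
\[
\tau_t=q^{-tp/m},\qquad r(t)=\#\{i:\lambda_i\ge\tau_t^2\},\qquad y(t)=1-\E\,r(t)/p,\qquad u(t)=\int_t^\beta y(s)\,ds.
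\]
Thus $\tau_0=1$ and $\tau_\beta=\sigma$, and for every $\lambda\ge0$,
\begin{equation}\label{eq:int}
\frac m2\log\frac{\max\{\lambda,\tau_t^2\}}{\max\{\lambda,\sigma^2\}}=p\int_t^\beta\mathbf 1[\lambda<\tau_s^2]\,ds .
\end{equation}
We have $h(\X\mid X)=\frac m2\E\sum_i\log(2\pi e(\lambda_i+\sigma^2))$, and $h(\X)\le O(mp)$ by (F1). So~\eqref{eq:int} with $t=0$ gives
\begin{equation}\label{eq:u1}
J\le u(0)+o(1).
\end{equation}

Next apply Lemma~\ref{lem:subset} with $\tau=\tau_t$, and let $W_t$ be the list of the selected records and their weights. It is a function of $X$ and determines $\Gamma_S$. Taking the cross entropy with independent $N(0,\Gamma_S)$ rows, and using $\sigma\le\tau_t$, we get
\[
h(\X\mid W_t)\le\frac m2\,\E\log\det(\Sigma+\tau_t^2I)+O(mp/\eps^2).
\]
By~\eqref{eq:int}, $I(X;\X\mid W_t)\le p^2u(t)+o(p^2)$. Therefore
\begin{equation}\label{eq:side}
J\le H(W_t)/p^2+u(t)+o(1).
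\end{equation}
A record and its weight can be described with $p+O(\log\log np)=(1+o(1))p$ symbols. Hence
\begin{equation}\label{eq:u2}
J\le1-y(t)+u(t)+\eps+o(1)\qquad(0\le t\le\beta).
\end{equation}

Now suppose $\beta_0+\eps\le t\le\beta$. Then $\beta_0=\frac m{2p}\log(1+n/p)$, so $n\tau_t^2\le p\,q^{-2\eps p/m}=o(p)$. We use~\eqref{eq:side} at $\beta$, where $u(\beta)=0$, and bound $H(W_\beta)$ in terms of $r(t)$. Let $M$ consist of the first $p$ records of $W_\beta$, completed by identical constant rows if there are fewer. Deleting rows of $X$ does not increase singular values, and the completion has rank at most one. So
\[
s_{r(t)+2}(M)\le s_{r(t)+1}(X)\le\sqrt n\,\tau_t=o(\sqrt p).
\]
By Theorem~\ref{thm:count}, once $r(t)$ and $|S|$ are given, $M$ can be described with $r(t)p+o(p^2)$ symbols. The other records and the weights need at most $\eps p^2+o(p^2)$. Hence
\begin{equation}\label{eq:u3}
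J\le1-y(t)+\eps+o(1)\qquad(\beta_0+\eps\le t\le\beta).
\end{equation}

Put $\Lambda=1-J+2\eps$ and $t_*=\min\{\beta,\beta_0+\eps\}$, and let $n$ be large. By~\eqref{eq:u2}, $y\le\Lambda+u$ on $[0,\beta]$, and $t=\beta$ shows that $\Lambda\ge0$. By~\eqref{eq:u3}, $u(t_*)\le\Lambda(\beta-\beta_0)$. By~\eqref{eq:u1}, $\Lambda+u(0)\ge1$. Since $u'=-y$ almost everywhere, Gr\"onwall's inequality on $[0,t_*]$ gives
\[
1\le\Lambda+u(0)\le e^{t_*}(\Lambda+u(t_*))\le e^{\beta_0+\eps}(1+\beta-\beta_0)\,\Lambda .
\]
Thus $\Lambda\ge e^{-\eps}(1-\psi)$, and $J\le\psi+3\eps$.

\paragraph{Lower bound.}
First let $b_0=0$. For $\sigma>0$ we then have $e^{\beta_0}(1+\beta-\beta_0)=1+(1+o(1))\beta$, so $\psi=(1+o(1))\beta/(1+\beta)$. For $\sigma=0$ we read $\beta/(1+\beta)$ as $1$. Fix $\eps\in(0,1)$ and use one layer with
\[
k_1=\Big\lfloor\min\Big\{n,\ \frac{\beta p}{1+\beta},\ (1-\eps)p\Big\}\Big\rfloor .
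\]
We have $m=o(k_1)$ because $\beta p/m\to\infty$. Also $k_1=O(d_1)$ and $n_1\ge1$, and $k_1/d_1\le\beta$ gives $\sigma\le t_2$. Theorem~\ref{thm:layer} yields $I(X;\X)\ge(1-\eps-o(1))\min\{np,p^2\psi\}$.

Now let $b_0>0$. Fix $T\ge2$ and finite constants $a_0,a_1>0$ with $a_0<b_0$ and $a_0+a_1<b_0+b_1$. Put $e_l=a_0/(T-1)$ for $l<T$, and $e_T=a_1$. Starting from $d_0=p$, define
\[
d_l=\lceil d_{l-1}/(1+e_l)\rceil,\qquad k_l=d_{l-1}-d_l .
\]
All $k_l$ and $d_l$ are of order $p$, and $k_l/d_l\le e_l$. For $l\le T$ we have $t_l^2\ge q^{-2a_0p/m}$, while $1+n/p\ge q^{2\beta_0p/m}$. So $n_l\to\infty$. Also $t_{T+1}\ge q^{-(a_0+a_1)p/m}\ge\sigma$ for large $n$. Theorem~\ref{thm:layer} gives
\[
\frac{I(X;\X)}{p^2}\ge1-\Big(1+\frac{a_0}{T-1}\Big)^{-(T-1)}\frac1{1+a_1}-o(1).
\]
As $T\to\infty$, $a_0\to b_0$ and $a_1\to b_1$, the main term tends to $\lim\psi$.

\paragraph{Faithful algorithms.}
Let $X$ have one of the distributions just constructed. It is uniform on its support, and $H(X)=O(\Leak_\sigma)$. Couple $A(X)$ with $\Phi X$, and let $B$ be the indicator of $\norm{A(X)-\Phi X}_F>2\sigma\sqrt{mp}$. Put $Z=A(X)$ if $B=0$, and $Z=\Phi X$ if $B=1$. Then $I(X;Z)\ge I(X;\X)-O(mp)$, by Lemma~\ref{lem:perturb} if $\sigma>0$ and trivially if $\sigma=0$. Moreover
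\[
H(X\mid A(X))\le1+H(X\mid A(X),B)\le1+H(X\mid Z)+\PP[B=1]\,H(X).
\]
Since $mp=o(\Leak_\sigma)$, we get $I(X;A(X))\ge I(X;\X)-o(\Leak_\sigma)$. This proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Put $\sigma=\sqrt\lambda$. Then $\beta_0=\beta$, so the claimed value is $(1+o(1))\Leak_\sigma$. If $\Sigma\succeq\lambda I$, then $\Sigma+\lambda I\preceq2\Sigma$, and so $h(\Phi X\mid X)\ge h(\X\mid X)-mp/2$. As $h(\Phi X)\le h(\X)$, we get $I(X;\Phi X)\le\Leak_\sigma+mp/2$.

Conversely, take the first $p$ columns of a Sylvester--Hadamard matrix of order $N\in[p,2p)$. Given any random database $X$, overwrite its last rows by $\lceil\lambda n/N\rceil$ copies of this block, and call the result $X'$. Then $X'^TX'/n\succeq\lambda I$. At most $3\lambda n$ rows have changed, so $\E\norm{\Phi X'-\Phi X}_F^2\le12\lambda mp$. By Lemma~\ref{lem:perturb}, $I(X';\Phi X')=I(X;\Phi X')\ge I(X;\X)-O(mp)$.
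\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:subset}}\label{app:subset}

For $x_i\ne0$ let $w_i$ be the integer power of $2$ with $\eps/16<w_ix_i^T\Gamma^{-1}x_i\le\eps/8$. For $x_i=0$ let $w_i=1$. Since $\norm{x_i}^2/(p+1)\le x_i^T\Gamma^{-1}x_i\le n$, there are $O(\log np)$ possible weights. Put $s=r+\lceil\eps p\rceil\le2p$, and let $S$ maximize $\det\Gamma_S$ among sets of size $\min\{s,n\}$. Then $\tr(\Gamma^{-1}\Gamma_S)\le p+s\eps/8\le2p$, and the inequality of the means gives the bound on the determinant.

We claim that $w_ix_i^T\Gamma_S^{-1}x_i\le4/\eps$ for all $i$. For $i\in S$ this quantity is at most $1$. For $i\notin S$ let $S'=S\cup\{i\}$, and put $\ell_j=w_jx_j^T\Gamma_{S'}^{-1}x_j$ for $j\in S'$. Removing $j$ from $S'$ multiplies the determinant by $1-\ell_j$. So by maximality $\ell_i$ is the smallest of these $s+1$ numbers. Their sum is $\sum\mu/(1+\mu)$, taken over the eigenvalues $\mu$ of $K=\tau^{-2}\sum_{j\in S'}w_jx_jx_j^T$.

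Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below $\tau^2$. Then $\Pi\preceq2\tau^2\Gamma^{-1}$, so $\tr(\Pi K)\le(s+1)\eps/4$. This also bounds the sum of the $p-r$ smallest eigenvalues of $K$. Hence
\[
\ell_i\le\frac r{s+1}+\frac\eps4\le\frac1{1+\eps}+\frac\eps4\le1-\frac\eps4 ,
\]
and $w_ix_i^T\Gamma_S^{-1}x_i=\ell_i/(1-\ell_i)\le4/\eps$, as claimed.

It follows that $x_i^T\Gamma_S^{-1}x_i\le64\eps^{-2}x_i^T\Gamma^{-1}x_i$ for all $i$. Averaging over $i$ gives $\tr(\Gamma_S^{-1}\Sigma)\le64p/\eps^2$. Finally $\tau^2\tr\Gamma_S^{-1}\le p$. \qed

\section{Proof of Theorem~\ref{thm:layer}}\label{app:layer}

We first turn Theorem~\ref{thm:count} into a bound on negative moments.

\begin{lemma}\label{lem:moment}
Let $M$ be uniform in $\A^{N\times N}$, and let $P$ be an orthogonal projection of rank at least $N-1$. If $0<\mu=o(N)$, $0<\zeta\le1$ and $\mu\log(1/\zeta)\le N+1$, then
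\[
\E\det(\zeta^2I+MPM^T/N)^{-\mu/2}\le q^{o(N^2)} .
\]
\end{lemma}
\begin{proof}
Fix $\delta>0$ and take $\theta_*$ from Theorem~\ref{thm:count}. The event that exactly $r$ singular values of $M$ are at least $\theta_*\sqrt N$ has probability at most $q^{-(N-r)N+\delta N^2}$. On this event $MP$ has at least $r-1$ such singular values. So the integrand is at most $\theta_*^{-\mu N}\zeta^{-\mu(N-r+1)}\le q^{(N-r)N+o(N^2)}$. Sum over $r$ and let $\delta\to0$.
\end{proof}

The next proposition treats one layer $V$ when the earlier layers $U$ are known.

\begin{proposition}\label{prop:entropy}
Let $p=k_0+k+d$, where $m=o(k)$, $0\le k_0=O(k)$ and $k=O(d)$. Let $U\in\A^{k_0\times p}$ and $V\in\A^{k\times p}$ be uniform, and let $\Psi_0,\Psi_1$ have $m$ rows and $N(0,1/k)$ entries, all independent. Put $\zeta=q^{-kp/(md)}$ and $Y=\Psi_0U+\Psi_1V+\zeta G$. Then $h(Y\mid U)\ge-o(kp)$.
\end{proposition}
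\begin{proof}
Let $f(\cdot\mid U)$ be the conditional density of $Y$. Primes denote independent copies. In both cases below we use (F2) to reduce to a square matrix.

\emph{Case 1: $d\le k$.} Here $p$, $k$ and $d$ are of the same order. Given $(U,V)$, the rows of $Y$ are Gaussian with covariance $\Gamma_V=\zeta^2I+(U^TU+V^TV)/k$. By Jensen's inequality,
\[
-h(Y\mid U)\le\E\log\E[f(Y\mid U)\mid U,V]=\E\log\E_{V'}\det\big(2\pi(\Gamma_V+\Gamma_{V'})\big)^{-m/2}.
\]
Let $S$ run over the $k$ cyclic intervals of $d$ rows of $V'$. Stacking $U$, $V$ and $V'_S$ gives a uniform matrix $M_S\in\A^{p\times p}$. The determinant above is at least $D_S=\det(\zeta^2I+M_S^TM_S/p)$ for each $S$, hence at least the geometric mean of the $D_S$. Each row of $V'$ lies in $d$ intervals. By (F2) and Jensen's inequality,
\[
-h(Y\mid U)\le\E\log\E_{V'}\prod_SD_S^{-m/(2k)}\le\frac1d\sum_S\log\E\,D_S^{-md/(2k)} .
\]
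With $\mu=md/k$ we have $\mu\log(1/\zeta)=p$. So the right side is at most $o(p^2)$ by Lemma~\ref{lem:moment}.

\emph{Case 2: $d>k$.} Let $\varphi$ be the density of $N(0,2\zeta^2I_m)$. Put $K=k_0+k$ and $\Theta=(\Psi_0-\Psi_0',\,-\Psi_1')$. This $m\times K$ matrix has independent Gaussian entries of variance at least $1/k$. Since the columns of $(U,V,V')$ are independent,
\[
-h(Y\mid U)\le\E\log\E[f(Y\mid U)\mid\Psi_1]=\E\log\E_\Theta\,c^p,\qquad c=\E_{\xi,\xi'}\,\varphi(\Psi_1\xi+\Theta\xi'),
\]
where $\xi\in\A^k$ and $\xi'\in\A^K$ are uniform and independent.

Put $j=\lfloor kK/d\rfloor<K$ and $N=k+j$. Then $N$ is of order $k$, and
\[
pj/K=j+dj/K\le N,\qquad m\log(1/\zeta)=k+kK/d\le N+1 .
\]
Let $S$ run over the $K$ cyclic intervals of $j$ columns of $\Theta$. Put $\Omega_S=(\Psi_1,\Theta_S)$ and $c_S=\sup_z\E_\xi\,\varphi(\Omega_S\xi-z)$, with $\xi$ now uniform in $\A^N$. Conditioning on the coordinates of $\xi'$ outside $S$ shows that $c\le c_S$. For $j\ge1$, (F2) gives
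\[
\E_\Theta\,c^p\le\E_\Theta\prod_Sc_S^{p/K}\le\prod_S\big(\E_\Theta\,c_S^{pj/K}\big)^{1/j}\le\prod_S\big(\E_\Theta\,c_S^N\big)^{p/(KN)} .
\]
For $j=0$ the inequality between the two ends is immediate. By Jensen's inequality, $-h(Y\mid U)\le\frac pN\max_S\log\E c_S^N$.

Let $M$ have independent uniform columns $\xi_1,\dots,\xi_N\in\A^N$, and let $P=I-\mathbf 1\mathbf 1^T/N$. For every $z$ we have $\sum_l\norm{\Omega_S\xi_l-z}^2\ge\norm{\Omega_SMP}_F^2$. Writing the $N$th power as an expectation over $M$ and then integrating over $\Omega_S$, we get
\[
\E c_S^N\le(4\pi\zeta^2)^{-mN/2}\,\E\exp\Big\{-\frac{\norm{\Omega_SMP}_F^2}{4\zeta^2}\Big\}
\le\E\det\Big(4\pi\zeta^2I+\frac{2\pi}kMPM^T\Big)^{-m/2}.
\]
This is at most $q^{o(N^2)}$ by Lemma~\ref{lem:moment}. So $-h(Y\mid U)\le o(Np)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Adding noise cannot increase information, so we may take $\sigma=t_{T+1}$. Then $m\log(1/\sigma)=\sum_lk_lp/d_l=O(k)$. Collecting the copies of each record, we can write
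\[
\X=\X_0+g\mathbf 1^T,\qquad \X_0=\sum_{l=1}^T\tau_l\Phi_lV_l+\Delta .
\]
Here $\Phi_l$ has $N(0,1/k_l)$ entries, $\tau_l^2=k_ln_l/n\in[t_l^2/(2T),t_l^2/T]$, and $g\in\R^m$ is an independent Gaussian vector with variances at most $1$. We have $I(X;\X)\ge I(X;\X\mid g)-I(g;\X\mid X)$, and the last term is at most $\frac m2\log(1+p/\sigma^2)=o(kp)$. So it suffices to bound
\[
I(X;\X\mid g)=I(X;\X_0)=\sum_lI(V_l;\X_0\mid V_1,\dots,V_{l-1}).
\]

Fix $l$. Let $U$ be the stack of $V_1,\dots,V_{l-1}$, and let the columns of $O$ be an orthonormal basis of $\ker U$. With a fresh $G$, put
\[
Z=(\tau_l^{-1}\X_0+\zeta_lG)\,O=(\Phi_lV_l+\zeta_lG+R)\,O .
\]
The term $R$ comes from the later layers and from $\Delta$. It is independent of $(U,V_l,\Phi_l,G)$, and $\E\norm R_F^2=O(\zeta_l^2mp)$.

Let $Y=\Psi_0U+\Phi_lV_l+\zeta_lG$, as in Proposition~\ref{prop:entropy}, so that $Z=YO+RO$. Applying (F1) to the component of $Y$ in the row space of $U$ gives
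\[
h(Z\mid U)\ge h(YO\mid U)\ge h(Y\mid U)-O(mp)\ge-o(kp).
\]
Given $(U,V_l)$, choose a $d_l$-dimensional subspace of $\ker U\cap\ker V_l$. The component of $Z$ in this subspace has second moment $O(\zeta_l^2mp)$, and the other component has second moment $O(mp)$. By (F1) and scaling,
\[
h(Z\mid U,V_l)\le-md_l\log(1/\zeta_l)+O(mp)=-k_lp+O(mp).
\]
Hence $I(V_l;\X_0\mid U)\ge I(V_l;Z\mid U)\ge k_lp-o(kp)$. Sum over $l$.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

We expose the matrix one row and one column at a time. If the current corner has approximate rank $d$, and neither the new row nor the new column raises it, each has at most about $q^d$ possibilities. The point is that together they have only about $q^d$. This is because they determine the new corner entry through a bilinear form, and that entry must be a letter.

We need two lemmas. The first is a robust form of Odlyzko's bound~\cite{Odl}.

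\begin{lemma}\label{lem:odl}
For each $\eps>0$ there is $\omega>0$ such that, for $k\le N$, at most $q^{d+\eps N}$ points of $\A^k$ lie within $\omega\sqrt N$ of a given $d$-dimensional affine subspace of $\R^k$.
\end{lemma}
\begin{proof}
Let the subspace be $x_0+E$. We choose coordinates $i_1,i_2,\dots$ as follows. Let $\Pi_l$ project onto the orthogonal complement of $E$ and $e_{i_1},\dots,e_{i_{l-1}}$. As long as $\tr\Pi_l\ge\eps N/2$, pick $i_l$ with $\norm{\Pi_le_{i_l}}^2\ge\eps/2$, and let $f_l$ be the unit vector along $\Pi_le_{i_l}$. The $f_l$ are orthonormal and orthogonal to $E$. Fewer than $d+\eps N/2$ coordinates remain unchosen.

Fix the unchosen coordinates of $x$, and then assign the $x_{i_l}$ in decreasing order of $l$. The number $\ip{x-x_0}{f_l}$ depends only on coordinates already assigned and on $x_{i_l}$, whose coefficient is at least $\sqrt{\eps/2}$. So all letters but at most one make its square at least $\gamma^2\eps/8$, where $\gamma$ is the smallest gap in $\A$. Call that one letter, or an arbitrary letter if there is none, the default. A point within $\omega\sqrt N$ of the subspace departs from the default at most $8\omega^2N/(\gamma^2\eps)$ times. For small $\omega$ this leaves at most $q^{\eps N/2}$ choices.
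\end{proof}

For a discrete random vector $a$ with mass function $\pi$, write $\iota(a)=-\log\pi(a)$. For any finite set $E$,
\begin{equation}\label{eq:surprise}
\PP[a\in E,\ \iota(a)>\log|E|+u]\le q^{-u}.
\end{equation}
The second lemma is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
For all $\eps,\kappa\in(0,1)$ there is $\tau>0$ such that the following holds for every $R\ge1$ and $N\ge N_0(\eps,\kappa,R)$. Let $a\in\A^j$ and $b\in\A^i$ be independent, where $i,j\le N$. Let $Q$ be a $j\times i$ matrix with $\norm Q\le R$. Let $\Pi,\Pi'$ be orthogonal projections of rank $d$ such that $\norm{Q-\Pi Q\Pi'}\le\tau$ and at least $d-g$ singular values of $\Pi Q\Pi'$ are at least $\eps$. Then the probability that
\begin{gather*}
\norm{a-\Pi a}\le\tau\sqrt N,\qquad \norm{b-\Pi'b}\le\tau\sqrt N,\qquad \operatorname{dist}(a^TQb/\sqrt N,\A)\le\tau,\\
\iota(a)+\iota(b)\ge d+g+8\eps N
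\end{gather*}
all hold is at most $\kappa$.
\end{lemma}

It matters that $\tau$ does not depend on $R$.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Fix $\eps\in(0,1/4)$ with $30\eps\le\delta$, and put $\kappa=q^{-1/\eps^2}$. Take $\omega$ from Lemma~\ref{lem:odl}, and take $\tau\le\omega$ from Lemma~\ref{lem:two}. For $\theta\in(0,1)$ write $\ell=\ln(1+\theta^{-2})$. Choose $\lceil4/\eps\rceil$ values of $\theta$ for which the intervals $[\theta^3,\theta^\eps)$ are disjoint and
\begin{equation}\label{eq:theta}
\ell\ge2/\eps,\qquad 4\theta^{2\eps}\ell/\eps^2\le\tau^2 .
\end{equation}
In particular $\theta\le\tau$. Let $\theta_*$ be the smallest of these values. Let $M$ be uniform on the set to be counted, which we may assume is nonempty. We must bound $H(M)$.

\emph{Step 1: a potential.} Let $M_{ij}$ be the upper left $i\times j$ corner of $M$. For $0\le i,j<N$ write
\[
M_{i+1,j+1}=\begin{pmatrix}M_{ij}&b\\ a^T&e\end{pmatrix}.
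\]
Put $\eta=\theta\sqrt N$ and $F(i,j)=\ln\det(I+M_{ij}^TM_{ij}/\eta^2)$, and define
\begin{gather*}
\alpha=a^T(\eta^2I+M_{ij}^TM_{ij})^{-1}a,\qquad \alpha'=b^T(\eta^2I+M_{ij}M_{ij}^T)^{-1}b,\\
Q=\sqrt N\,(\eta^2I+M_{ij}^TM_{ij})^{-1}M_{ij}^T,\qquad Z=a^TQb/\sqrt N .
\end{gather*}
Adding only the row raises $F$ by $\ln(1+\alpha)$, and adding only the column raises it by $\ln(1+\alpha')$. We also have
\[
e^{F(i,j)}=\det\begin{pmatrix}I&M_{ij}/\eta\\-M_{ij}^T/\eta&I\end{pmatrix}.
\]
Passing to $(i+1,j+1)$ adds two rows and columns to this matrix. The $2\times2$ Schur complement has diagonal entries $1+\alpha$ and $1+\alpha'$, and off-diagonal entries $\pm(e-Z)/\eta$. So
\begin{gather}
F(i+1,j+1)-F(i,j)=\ln(1+\alpha)+\ln(1+\alpha')+D_{ij},\label{eq:step}\\
D_{ij}=\ln\Big(1+\frac{(e-Z)^2}{\eta^2(1+\alpha)(1+\alpha')}\Big)\ge0.\notag
\end{gather}
Thus $D_{ij}$ is the mixed second difference of $F$, and $\sum_{i,j}D_{ij}=F(N,N)\le N\ell$. The last inequality uses concavity and $\norm M_F^2\le N^2$.

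Put $I_{ij}=I(a;b\mid M_{ij})$. Since $H(M_{ij},a,b)\ge H(M_{i+1,j+1})-1$, the number $I_{ij}$ is at most $1$ minus the mixed second difference of $H(M_{ij})$. Hence $\sum_{i,j}I_{ij}\le N^2$.

\emph{Step 2: choice of a diagonal and a scale.} Let $g_{ij}$ be the number of singular values of $M_{ij}/\sqrt N$ in $[\theta^3,\theta^\eps)$. Choose $\theta$ uniformly from our list, and $t$ uniformly among the integers in $[0,\eps N)$. Consider sums over $0\le i<N-t$ with $j=i+t$. By Markov's inequality, the bounds
\begin{equation}\label{eq:diag}
\sum_iI_{ij}\le3N/\eps,\qquad \sum_i\E D_{ij}\le3\ell/\eps,\qquad \sum_i\E g_{ij}\le\eps N^2
\end{equation}
fail with probabilities at most $1/3$, $1/3$ and $1/4$. Fix $\theta$ and $t$ for which all three hold. From now on $j=i+t$, and $\iota(a)$, $\iota(b)$ refer to the conditional laws given $M_{ij}$. By the chain rule,
\begin{equation}\label{eq:chain}
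H(M)\le\eps N^2+N+\sum_i\E[\iota(a)+\iota(b)].
\end{equation}

\emph{Step 3: the cost of one step.} Let $d$ be the number of singular values $s$ of $M_{ij}/\sqrt N$ with $s\ge\theta^3$. Let $\Pi$ and $\Pi'$ project onto the corresponding right and left singular vectors. The singular values of $Q$ are $s/(s^2+\theta^2)$. Hence $\norm Q\le1/\theta$ and $\norm{Q-\Pi Q\Pi'}\le\theta\le\tau$. For $\theta\le s\le1/(2\eps)$ we have $s/(s^2+\theta^2)\ge\eps$, and at most $4\eps^2N\le\eps N$ of the $s$ exceed $1/(2\eps)$. So, given $M_{ij}$, Lemma~\ref{lem:two} applies to the product of the conditional laws of $a$ and $b$, with $g=g_{ij}+\eps N$.

Call step $i$ exceptional if one of the following occurs.
\begin{itemize}
\item[(E1)] $\iota(a)$ or $\iota(b)$ exceeds $i+2\eps N$.
\item[(E2)] $\norm{a-\Pi a}\le\tau\sqrt N$ and $\iota(a)>d+2\eps N$, or the same holds for $b$ and $\Pi'$.
\item[(E3)] $D_{ij}>\ell/(\eps^2N)$.
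\item[(E4)] The event in Lemma~\ref{lem:two} holds.
\end{itemize}
By~\eqref{eq:surprise} and Lemma~\ref{lem:odl}, (E1) and (E2) have total probability at most $4q^{-\eps N}$. By~\eqref{eq:diag}, the probabilities of (E3) sum over $i$ to at most $3\eps N$. By (F3), (E4) has probability at most $\eps^2(I_{ij}+1)$, and these sum to at most $4\eps N$. By~\eqref{eq:surprise}, $\E(\iota(a)-N)_+=O(1)$, and likewise for $b$. So exceptional steps contribute at most $14\eps N^2+O(N)$ to~\eqref{eq:chain}.

Put $x=\ln(1+\alpha)/\ell$ and $y=\ln(1+\alpha')/\ell$. We claim that at every other step
\begin{equation}\label{eq:cost}
\iota(a)+\iota(b)\le i(x+y)+d+g_{ij}+9\eps N .
\end{equation}
Note that $\eta^2e^{(1-\eps)\ell}\le2\theta^{2\eps}N$. So if $x\le1-\eps$, then by~\eqref{eq:theta}
\[
\norm{a-\Pi a}^2\le2\eta^2\alpha\le4\theta^{2\eps}N\le\tau^2N .
\]
The same holds for $b$ if $y\le1-\eps$. There are three cases.
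\begin{itemize}
\item Both $x$ and $y$ exceed $1-\eps$. Since (E1) fails, the cost is at most $2i+4\eps N\le i(x+y)+6\eps N$.
\item One of them is at most $1-\eps$, but $x+y>1-\eps$. Since (E1) and (E2) fail, the cost is at most $i+d+4\eps N\le i(x+y)+d+5\eps N$.
\item $x+y\le1-\eps$. Since (E3) fails, for large $N$ we have
\[
(e-Z)^2\le2\theta^{2\eps}N(\exp(D_{ij})-1)\le4\theta^{2\eps}\ell/\eps^2\le\tau^2 .
\]
As $e\in\A$, the first three conditions of the event in Lemma~\ref{lem:two} hold. Since (E4) fails, the cost is less than $d+g_{ij}+9\eps N$.
\end{itemize}

\emph{Step 4: summation.} Put $\rho_i=F(i,i+t)/\ell$. By~\eqref{eq:step}, $0\le x+y\le\rho_{i+1}-\rho_i$. Each singular value $s\ge\theta^\eps$ contributes at least $1-\eps$ to $\rho_i$, so $d\le\rho_i+g_{ij}+\eps N$. Moreover
\[
\sum_i\big(i(\rho_{i+1}-\rho_i)+\rho_i\big)\le\sum_i\big((i+1)\rho_{i+1}-i\rho_i\big)\le N\,F(N,N)/\ell .
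\]
Each of the $r$ largest singular values $s$ of $M/\sqrt N$ contributes at most $\ell+s^2$ to $F(N,N)$. The others are below $\theta_*\le\theta$ and contribute at most $1$ each. Hence $F(N,N)/\ell\le r+2N/\ell\le r+\eps N$. Combining this with~\eqref{eq:diag}, \eqref{eq:chain} and~\eqref{eq:cost} gives
\[
H(M)\le rN+28\eps N^2+O(N)\le rN+\delta N^2
\]
for large $N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

We split each distribution into few pieces, in such a way that every bilinear form of bounded norm is asymptotically Gaussian on every pair of pieces. Vectors and matrices are padded with zeros to dimension $N$. In the next definition and two lemmas, information is measured in nats.

\begin{definition}
A finitely supported random vector $a\in\R^N$ is $L$-regular if
\begin{itemize}
\item[(R1)] there is a point $c$ such that $\norm{a-c}\le\sqrt N$ and $\PP[\ip{a-c}{w}\ge s]\le e^{1-s^2/L}$ for all unit vectors $w$ and all $s>0$;
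\item[(R2)] $I(\mathbf 1_E(a);N^{-1/8}a+G)\le N^{-1/8}$ for every set $E$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:partition}
Let $a$ be finitely supported with $\norm a\le\sqrt N$. Its support has a partition such that $a$ is $L$-regular conditionally on each cell, and the cell $J$ containing $a$ has $H(J)\le N/L+N^{7/8}$.
\end{lemma}
\begin{proof}
Let $U=N^{-1/8}a+G$, and let $\operatorname{rad}(E)$ be the radius of the smallest ball containing $E$. Choose a partition that minimizes
\[
H(J)+L^{-1}\,\E\operatorname{rad}(J)^2+N^{1/8}I(a;U\mid J).
\]
Since $I(a;U)\le N^{3/4}/2$, comparison with the trivial partition gives the bound on $H(J)$.

Condition on a cell $E$, and consider splitting off a subset $E'$ of conditional probability $\pi\in(0,1)$. In units of $\PP[a\in E]$, the first term grows by the binary entropy of $\pi$, which is at most $\min\{1,\pi\ln(e/\pi)\}$. The second term does not grow. The third falls by $N^{1/8}I(\mathbf 1_{E'}(a);U)$. So minimality gives (R2).

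Let $c$ be the center of the smallest ball containing $E$, and take $E'=\{a\in E:\ip{a-c}w\ge s\}$. On $E'$ we have $\norm{a-c-sw}^2\le\operatorname{rad}(E)^2-s^2$. So $E'\ne E$, and if $E'$ is nonempty, splitting it off lowers the second term by at least $\pi s^2/L$. Hence $s^2/L\le\ln(e/\pi)$, which is (R1).
\end{proof}

\begin{lemma}\label{lem:clt}
Fix $L,R\ge1$ and $\nu_0,\tau>0$, and let $N$ be large. Let $a,b\in\R^N$ be independent and $L$-regular, with covariance matrices $C,C'$. If $\norm Q\le R$ and $\nu:=\norm{C^{1/2}QC'^{1/2}}_F^2/N\ge\nu_0$, then
\[
\sup_z\PP\big[|a^TQb/\sqrt N-z|\le\tau\big]\le(2\tau/\sqrt{\nu_0})^{1/4}.
\]
\end{lemma}
\begin{proof}
With independent copies of $a$ and $b$, put $S=(a_1-a_2)^TQ(b_1-b_2)/\sqrt N$. Then $\E S^2=4\nu$. By two applications of the Cauchy--Schwarz inequality, the fourth power of the probability in question is at most $\PP[|S|\le4\tau]$. We show that every sequence of instances with $N\to\infty$ has a subsequence on which $S$ converges, with its moments, to a centered Gaussian. Its variance is at least $4\nu_0$, so it gives $[-4\tau,4\tau]$ mass at most $4\tau/\sqrt{2\pi\nu_0}<2\tau/\sqrt{\nu_0}$. This proves the lemma.

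\emph{Step 1: limits.} Let $c,c'$ be the points in (R1). Call a copy of $a-c$ a vector of type 1, and a copy of $Q(b-c')$ a vector of type 2. For independent $w,w'$ of types $s,t$, put $Z=\ip w{w'}/\sqrt N$. By (R1), $\PP[|Z|\ge x]\le2e^{1-x^2/(LR^4)}$. So along a subsequence the three laws of $Z$ converge, together with their exponential moments. Put $\Lambda_{st}(\lambda)=\lim\ln\E e^{\lambda Z}$. These functions are real analytic on $\R$, vanish at $0$, and are at most $O(1+\lambda^2)$.

\emph{Step 2: asymptotic independence.} For real $\alpha$ let
\[
K_\alpha(w)=\exp\big\{\alpha N^{-1/4}\ip wG-\alpha^2\norm w^2/(2\sqrt N)\big\}.
\]
Writing $Z_{ij}=\ip{w_i}{w_j}/\sqrt N$, we have
\begin{equation}\label{eq:wick}
\E_G\prod_iK_{\alpha_i}(w_i)=\exp\Big\{\sum_{i<j}\alpha_i\alpha_jZ_{ij}\Big\}.
\end{equation}
For $w$ of type $s$ put $\mathcal L_{s,\alpha}=\E_wK_\alpha(w)$. As a function of $G$, this is the density of the law of $\alpha N^{-1/4}w+G$ with respect to the standard Gaussian. Its $L^4$ norm is bounded, by~\eqref{eq:wick} and H\"older's inequality.

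For $0\le f\le1$ put $\mathcal D_f=\E_w[(f(w)-\E f)K_\alpha(w)]$. When $|\alpha|R\le N^{1/8}$, the observation $\alpha N^{-1/4}w+G$ can be simulated from the one in (R2), by applying an affine contraction and adding Gaussian noise. So for an indicator $f$, Pinsker's inequality gives $\norm{\mathcal D_f}_1\le(2N^{-1/8})^{1/2}$. The same holds for all $f$, as they are averages of indicators. Since $|\mathcal D_f|\le\mathcal L_{s,\alpha}$, we get $\norm{\mathcal D_f}_2\le\norm{\mathcal D_f}_1^{1/3}\norm{\mathcal D_f}_4^{2/3}\to0$, uniformly in $f$. Now~\eqref{eq:wick} with $\alpha_1=\lambda$ and $\alpha_2=1$ gives
\begin{equation}\label{eq:cut}
\E[f(w)f'(w')e^{\lambda Z}]=\E f\cdot\E f'\cdot e^{\Lambda_{st}(\lambda)}+o(1),
\end{equation}
uniformly over $0\le f,f'\le1$.

It follows that for any fixed number of independent vectors $w_i$ of types $s_i$, and any fixed reals $\lambda_{ij}$,
\begin{equation}\label{eq:indep}
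\E\prod_{i<j}e^{\lambda_{ij}Z_{ij}}\longrightarrow\prod_{i<j}e^{\Lambda_{s_is_j}(\lambda_{ij})}.
\end{equation}
To see this, remove one factor at a time, say the one indexed by $(1,2)$. Truncate each other factor at a large constant. By H\"older's inequality this causes an arbitrarily small error, uniformly in $N$. Given $w_3,w_4,\dots$, the truncated factors form a product of a bounded function of $w_1$ and a bounded function of $w_2$, so~\eqref{eq:cut} applies.

\emph{Step 3: the higher cumulants vanish.} Take finitely many pairs $(s_i,\alpha_i)$, and put $B_{ij}=\Lambda_{s_is_j}(\alpha_i\alpha_j)$. For a vector $k$ of nonnegative integers, \eqref{eq:wick} and~\eqref{eq:indep} give
\[
\ln\E_G\prod_i\mathcal L_{s_i,\alpha_i}^{k_i}\longrightarrow\tfrac12k^TBk-\tfrac12\sum_ik_iB_{ii}.
\]
The left side is midpoint convex in $k$, by the Cauchy--Schwarz inequality. Comparing $k$ with $k\pm z$ for large $k$ shows that $z^TBz\ge0$ for all integer vectors $z$. So the kernel $\Lambda_{st}(\alpha\alpha')$ is positive semidefinite on $\{1,2\}\times\R$.

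Write $\Lambda_{st}(\lambda)=\sum_j\gamma^{(j)}_{st}\lambda^j$ near $0$. Take $j$th finite differences of the kernel at $0$ in both $\alpha$ and $\alpha'$, and let the step size tend to zero. This shows that each $2\times2$ matrix $\gamma^{(j)}$ is positive semidefinite. In particular the series of $\Lambda_{ss}$ has nonnegative coefficients. By Pringsheim's theorem, such a series with finite radius of convergence has a singularity on the positive real axis. As $\Lambda_{ss}$ is analytic on $\R$, its series converges everywhere. The bound $\Lambda_{ss}(\lambda)\le O(1+\lambda^2)$ now forces $\gamma^{(j)}_{ss}=0$ for $j\ge3$. By semidefiniteness $\gamma^{(j)}_{12}=0$ for $j\ge3$ as well, so $\Lambda_{12}$ is a quadratic polynomial.

Finally, $S$ is a signed sum of four inner products between vectors of types 1 and 2. By~\eqref{eq:indep}, $\ln\E e^{\lambda S}\to2\Lambda_{12}(\lambda)+2\Lambda_{12}(-\lambda)=4\gamma_{12}^{(2)}\lambda^2$ for all real $\lambda$, as required.
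\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Take $\omega$ from Lemma~\ref{lem:odl}. Put $L=8/(\eps\kappa)$ and $\sqrt{\nu_0}=\eps^{3/2}\omega^2/18$. Choose $\tau\le\omega/2$ so small that
\[
\sqrt{2eL}\,\tau\le\sqrt{\nu_0},\qquad q\,(2\tau/\sqrt{\nu_0})^{1/4}\le\kappa/2 .
\]
None of these choices involves $R$.

Split the support of $a$ according to $\lfloor\iota(a)\rfloor$ and to whether $\norm{a-\Pi a}\le\tau\sqrt N$. Since $\E\iota(a)\le N$, this partition has entropy $O(\log N)$. Refine each class by Lemma~\ref{lem:partition}. For large $N$ the resulting partition has entropy at most $2N/L$ in base $q$. So the cells of probability less than $q^{-\eps N}$ have total probability at most $2/(L\eps)=\kappa/4$. Do the same for $b$. It suffices to bound the probability of the event by $\kappa/2$ conditionally on a pair of the remaining cells.

Fix such a pair on which the event is possible. Let $v,v'$ be the values of $\lfloor\iota\rfloor$ on the two cells, and let $C,C'$ be the conditional covariance matrices. Then $v+v'\ge d+g+8\eps N-2$. Every point $a$ of the first cell satisfies $\norm{a-\Pi a}\le\omega\sqrt N/2$ and has conditional probability at most $q^{-v+\eps N}$.

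Take any affine subspace of dimension at most $v-2\eps N-1$. By Lemma~\ref{lem:odl}, $a$ is farther than $\omega\sqrt N$ from it with conditional probability at least $1/2$. So the mean squared distance from $\Pi a$ to the subspace is at least $\omega^2N/8$. Apply this to the subspace through the mean of $\Pi a$ spanned by the leading eigenvectors of $\Pi C\Pi$. The next eigenvalue must be at least $\omega^2/8$. Hence at least $v-3\eps N$ singular values of $C^{1/2}\Pi$ are at least $\omega/3$. The same holds for $\Pi'C'^{1/2}$ with $v'$ in place of $v$.

Put $Q_0=\Pi Q\Pi'$, and consider the product
\[
C^{1/2}Q_0C'^{1/2}=(C^{1/2}\Pi)\,Q_0\,(\Pi'C'^{1/2}).
\]
The right factor is bounded below by $\omega/3$ on a subspace of dimension at least $v'-3\eps N$. The middle factor is bounded below by $\eps$ on a subspace of codimension at most $g$ in the range of $\Pi'$. The left factor is bounded below by $\omega/3$ on a subspace of codimension at most $d-v+3\eps N$ in the range of $\Pi$. So the product is bounded below by $\eps\omega^2/9$ on a subspace of dimension at least
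\[
v+v'-d-g-6\eps N\ge\eps N .
\]
Its Frobenius norm is therefore at least $2\sqrt{\nu_0N}$.

By (R1), $\norm C\le2eL$, and also $\tr C'\le N$. Thus
\[
\norm{C^{1/2}(Q-Q_0)C'^{1/2}}_F\le\sqrt{2eL}\,\tau\sqrt N\le\sqrt{\nu_0N},
\]
and $\norm{C^{1/2}QC'^{1/2}}_F^2\ge\nu_0N$. Lemma~\ref{lem:clt}, applied to each of the $q$ letters $z\in\A$, bounds the conditional probability of the event by $\kappa/2$.
\end{proof}

\end{document}
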